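# Set-Valued Rigid-Body Dynamics as the Exact Limit of Stiff, Inelastic, Frictional Contact

Claude

*Autonomous unpublished manuscript*

## Abstract

When several contacts of a robot collide at once, the outcome depends on deformations that a rigid-body model ignores. Halm and Posa proposed a differential inclusion (DI) that lets inelastic impulses accumulate at arbitrary relative rates. We prove that, for smooth systems with finitely many point contacts and Coulomb friction, this DI is exactly the rigid limit of compliant inelastic contact, over whole trajectories. Every limit of compliant motions solves the DI if penetration, returned work and deviation from Coulomb's law vanish. Conversely, every solution of the DI is a limit of uniquely determined motions on thin crushable layers, which are chosen for that solution and return a vanishing amount of work. Neither statement needs independent contacts or a pointed friction cone.

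After a vanishing change of initial velocity, the layers can be passive in two settings. One is a single impact in which all contacts can be lifted without slip. The other is locomotion on flat ground with vertical Galilean symmetry and independent tangential Jacobians. Finally, we show that hardening laws such as Kelvin–Voigt and Hunt–Crossley cannot replace the layers: they miss an outcome of an impact with three frictionless contacts.

## 1 Introduction

A rigid-body model is useful in locomotion and manipulation to the extent that it describes what stiff bodies do. For a single collision the link is classical, since Routh's method (Routh 1891) can be derived from a contact of short duration (Keller 1986). For simultaneous collisions, the outcome depends on the order in which impulses build up, and hence on microscopic geometry and material properties (Ivanov 1995; Chatterjee and Ruina 1998). Models such as that of Liu et al. (2008) compute this order from stiffnesses, which a robot rarely knows.

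Halm and Posa (2019, 2024), building on Posa et al. (2016), leave the order free. Their DI lets any non-separating contact receive impulse at any relative rate, and it treats time as a state, so that impacts and sustained contact obey one equation. They prove that solutions exist, including through Painlevé and Zeno scenarios. For one example, a rocking block, they also find numerically that stiff compliant simulations nearly fill the predicted set.

Two questions decide whether this is the right model. *Does it contain everything that stiff inelastic contact can do?* If not, a controller verified against it may fail. *Does it contain only that?* If not, it may reject good controllers. There is a concrete reason to doubt the second property. The DI lets a contact push whenever its velocity is non-separating, whereas a deformable contact must also be touching. Microscopic gaps open during an impact and must close before the contact can push again. The DI keeps no record of them.

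The rigorous limit results that we know of treat narrower settings. Buttazzo and Percivale (1983) approximate frictionless elastic bounces on a smooth boundary by penalized motions. Paoli and Schatzman (2001, 2002) study over-damped penalties at frictionless corners. With friction, Song et al. (2001) and Várkonyi (2016) analyze regularized sustained contact, and Hogan and Kristiansen (2017) recover impact without collision at one contact. Each of these works concerns a single constraint or a particular family of force laws. We instead determine the set of all inelastic limits, for any number of frictional contacts.

- In Section 3, we show that compliant motions with vanishing penetration, returned work and friction error can converge only to solutions of the DI (Theorem 1).
- In Section 4, we prove our main result: every solution of the DI is such a limit (Theorem 2). The DI is therefore the exact rigid limit (Theorem 3), and its worst case equals the limiting worst case over materials (Corollary 1). The approximating layers return a vanishing amount of work. Theorem 4 gives two settings in which they need return none.
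- In Section 5, we consider hardening laws. Given a direction that lifts all contacts without slip, they realize every impact in which no contact separates before its last push (Theorem 5). They do not realize all impacts (Theorem 6).

Parametrizing by time plus impulse is the graph completion of Bressan and Rampazzo (1988), which also underlies the model of Halm and Posa. Theorem 3 is similar in spirit to Hájek's (1979) identification of Krasovskii solutions with limits of perturbed solutions. The new ingredient is a hierarchy of time scales that closes every microscopic gap before it matters.

## 2 Background

### 2.1 Notation

A dot denotes $d/dt$, a prime denotes $d/ds$, and $a_+=\max(a,0)$. Curves are compared in the uniform norm. The set $\mathrm{Unit}(y)$ is $\{y/\|y\|\}$ for $y\ne0$ and the closed unit ball for $y=0$. Its usual regularization is
$$\mathrm{Unit}_\nu(y)=\frac{y}{\max(\|y\|,\nu)},\qquad \nu>0.$$

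### 2.2 Rigid-Body Dynamics with Friction

A system with configuration $q$, velocity $v$ and $m$ contacts obeys
$$\dot q=\Gamma(q)v,\qquad M(q)\dot v=F(q,v,t)+\sum_{i=1}^m\left(J_{n,i}^T\lambda_{n,i}+J_{t,i}^T\lambda_{t,i}\right).\tag{1}$$
Here $F$ collects all non-contact forces, including a fixed controller. Contact $i$ has gap $\phi_i(q)$, normal Jacobian $J_{n,i}=\nabla\phi_i^T\Gamma$ and friction coefficient $\mu_i\ge0$. It is *active* if $\phi_i=0$. Its tangential Jacobian $J_{t,i}(q)$ has two rows in space, one in the plane, and none if the contact is frictionless. We write $w_i=J_{n,i}v$ for its normal velocity.

The following assumption holds throughout.

**Assumption 1.** The maps $\Gamma,M,\phi_i,J_{t,i}$ are $C^2$, and $F$ is locally Lipschitz. The matrix $\Gamma$ is bounded, and $c_1I\preceq M\preceq c_2I$ with $c_1>0$. Without contact forces, the kinetic energy $K=\frac12v^TMv$ satisfies $\dot K\le c_3(1+K)$ at every state and time.

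We fix a horizon $S>0$ and an initial state $x_0=(q_0,v_0)$ with all $\phi_i(q_0)\ge0$.

### 2.3 The Set-Valued Model

**Definition 1.** A *rigid motion* is a Lipschitz curve $z=(q,v,t)$ on $[0,S]$ with $z(0)=(q_0,v_0,0)$, for which there are measurable rates $\tau,\alpha_i\ge0$ and directions $u_i$ such that, almost everywhere,
$$t'=\tau,\qquad q'=\tau\Gamma v,\qquad Mv'=\tau F+\sum_i\alpha_i\left(J_{n,i}^T-\mu_iJ_{t,i}^Tu_i\right),\tag{2a}$$
$$u_i\in\mathrm{Unit}(J_{t,i}v),\tag{2b}$$
$$\tau+\sum_i\alpha_i=1,\qquad \phi_i\ge0,\qquad \alpha_i\phi_i=0,\qquad \alpha_iw_i\le0.\tag{2c}$$
The set of rigid motions is $\mathcal R$. A rigid motion with $\tau\equiv0$ is an *impact path*.

This is the continuous-time DI of Halm and Posa (2024), written with its multipliers, under their standing assumption that $J_{n,i}\ne0$ at active contacts. Indeed, their solutions from $x_0$ never penetrate, so a measurable selection gives (2). Conversely, their only further requirement is that $\tau=0$ at certain colliding states. This follows from (2), because $\tau w_i=\phi_i'=0$ almost everywhere on $\{\phi_i=0\}$. Their post-impact velocities are endpoints of impact paths.

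## 3 Compliant Contact Model

### 3.1 Model Construction

We describe stiff inelastic contact without choosing a force law. Consider an absolutely continuous solution of (1) on $[0,T]$ with integrable forces and $\lambda_{n,i}\ge0$. We parametrize it by
$$s(t)=t+\sum_i\int_0^t\lambda_{n,i}.\tag{3}$$

**Definition 2.** The set $\mathcal C_\varepsilon$ consists of the curves $z(s)$ so obtained for which $s(T)=S$, the initial state is within $\varepsilon$ of $x_0$, and each contact satisfies the following.

- **(C1) Thinness.** $\phi_i\ge-\varepsilon$, and $\lambda_{n,i}=0$ wherever $\phi_i>\varepsilon$.
- **(C2) Friction bound.** $\|\lambda_{t,i}\|\le\mu_i\lambda_{n,i}$.
- **(C3) Inelasticity.** $\int_{t_1}^{t_2}\lambda_{n,i}w_i\,dt\le\varepsilon$ for all $t_1<t_2$.
- **(C4) Nearly maximal dissipation.** $\int_0^T\left(\lambda_{t,i}\cdot J_{t,i}v+\mu_i\lambda_{n,i}\|J_{t,i}v\|\right)dt\le\varepsilon$.

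Condition (C3) holds for any passive normal element whose stored energy stays below $\varepsilon$. Condition (C4) holds for exact Coulomb friction. It holds for the regularized law $\lambda_{t,i}=-\mu_i\lambda_{n,i}\mathrm{Unit}_\nu(J_{t,i}v)$ once $\mu_i\nu S\le\varepsilon$.

The common normal laws vanish at negative depth $\delta=-\phi$, and for $\delta>0$ they have the form
$$\lambda_n=\big(f(\delta)+c(\delta)\dot\delta\big)_+,\qquad f,c\ge0.\tag{4}$$
Start without penetration, and suppose that $\int_0^Hc>S$ and that $f\le\rho c$ on $(0,H]$. Since $\lambda_n\ge c(\delta)\dot\delta$, the depth stays below $H$. The force therefore acts only when $w\le\rho$, so (C1) and (C3) hold with $\varepsilon=\max(H,\rho S)$.

For Kelvin–Voigt contact, $f=k\delta$ and $c$ is constant, and we may take $H=2S/c$ and $\rho=2Sk/c^2$. Both vanish as the damping and the damping ratio grow. For the law of Hunt and Crossley (1975), $c=af$ and $\rho=1/a$.

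### 3.2 Properties

**Theorem 1 (Soundness (Appendix A)).** *The set $\mathcal R$ is non-empty and compact. If $z^k\in\mathcal C_{\varepsilon_k}$ and $\varepsilon_k\to0$, then a subsequence of $z^k$ converges uniformly to a rigid motion.*

Uniform convergence in $s$ resolves the interior of each impact. It also implies convergence in ordinary time. At every time before $t(S)$ the configurations converge, and so do the velocities unless the limit spends an interval of $s$ at that time.

No pointed friction cone is needed. Halm and Posa use that hypothesis to show that $t(s)$ advances, which is a separate matter.

## 4 Crushable Layer Model

For the converse we need a deterministic force law in which each contact responds only to its own history. Laws with a permanent indentation are familiar in impact mechanics; see Milehins and Marghitu (2026) for a recent treatment of two-body collisions.

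### 4.1 Model Construction

Picture a surface covered in brittle asperities, each of which absorbs a small impulse before it breaks. The total impulse transmitted is then a function of the greatest depth reached.

**Definition 3.** A *layer* consists of a recovery rate $\rho\ge0$, a width $\nu>0$, and two Lipschitz functions on $[0,\infty)$ for each contact. The *impulse curve* $G_i$ is non-decreasing with $G_i(0)=0$. The *slip bias* $b_i$ satisfies $\|b_i\|\le\rho$. The forces in (1) are given by
$$\delta_i(t)=\rho t-\phi_i(q(t)),\qquad p_i(t)=\max_{0\le r\le t}\delta_i(r)_+,\tag{5a}$$
$$\lambda_{n,i}=\frac{d}{dt}G_i(p_i),\qquad \lambda_{t,i}=-\mu_i\lambda_{n,i}\,\mathrm{Unit}_\nu\big(J_{t,i}v+b_i(p_i)\big).\tag{5b}$$
The layer has *size* $\varepsilon$ if $\rho,\nu\le\varepsilon$ and $G_i(\varepsilon)>S$ for all $i$. It is *passive* if $\rho=0$.

Thus a layer is a damper with coefficient $dG_i/dp$ that resists only while new material is being crushed. The terms $\rho$ and $b_i$ represent a slow normal and tangential release of residual strain. They let contact $i$ return power at most $(1+\mu_i)\rho\lambda_{n,i}$. In a passive layer, neither force ever does positive work.

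Let $\mathcal L_\varepsilon$ be the set of motions from $x_0$ of layers of size $\varepsilon$, parametrized by (3) on $[0,S]$.

### 4.2 Properties

#### 4.2.1 Uniqueness

**Lemma 1 (Layer Motions (Appendix B.1)).** *A layer has at most one motion from each initial state. Moreover, $\mathcal L_\varepsilon\subseteq\mathcal C_{c\varepsilon}$ with $c=\max(1,S,3S\max_i\mu_i)$.*

#### 4.2.2 Completeness

**Theorem 2 (Completeness (Appendix B.5)).** *For every $\varepsilon>0$, every rigid motion lies in the closure of $\mathcal L_\varepsilon$.*

The rigid motion may contain infinitely many impacts, impacts without collision, and indeterminate Painlevé phases. The approximating motions start from exactly the same state.

The proof divides $[0,S]$ into short stages and adds a little time to each, with every stage receiving far more than all earlier stages together. On the time scale of a given stage, the microscopic gaps opened earlier are negligible. A contact that is due to push has been approaching the recovering surface throughout the previous stage. It therefore reaches a new record depth, where it meets material that we are still free to choose.

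Theorems 1 and 2 together identify the limit.

**Theorem 3 (Exact Rigid Limit (Appendix B.5)).** *As $\varepsilon\to0$, both $\mathcal C_\varepsilon$ and $\mathcal L_\varepsilon$ converge to $\mathcal R$ in Hausdorff distance. Moreover,*
$$\mathcal R=\bigcap_{\varepsilon>0}\mathrm{cl}\,\mathcal C_\varepsilon=\bigcap_{\varepsilon>0}\mathrm{cl}\,\mathcal L_\varepsilon.$$

**Corollary 1 (Worst-Case Performance (Appendix B.5)).** *For every cost $\Psi$ that is continuous in the uniform norm,*
$$\lim_{\varepsilon\to0}\sup_{\mathcal C_\varepsilon}\Psi=\lim_{\varepsilon\to0}\sup_{\mathcal L_\varepsilon}\Psi=\max_{\mathcal R}\Psi.$$

A controller that is safe by a positive margin under the DI is therefore safe, over the same horizon, for all sufficiently stiff and inelastic contacts. If one solution of the DI fails by a positive margin, then the controller fails on some arbitrarily thin layer.

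#### 4.2.3 Passive Layers

A *lifting direction* is a velocity $d$ with $J_{n,i}(q_0)d>0$ and $J_{t,i}(q_0)d=0$ for every contact active at $q_0$. One exists for a free body on flat ground, whenever the active contact Jacobians have independent rows, and for frictionless contacts whose normals lie in an open half-space.

We say that the system has *vertical symmetry* if there are constant vectors $e,d$ such that, for all $q$ and all real $a,\bar a$:

- $\Gamma(q)d=e$, $J_{t,i}(q)d=0$ and $\phi_i(q+ae)=\phi_i(q)+a$;
- $\Gamma$, $M$ and $J_{t,i}$ are unchanged by $q\mapsto q+ae$;
- $F$ is unchanged by $(q,v)\mapsto(q+ae,v+\bar ad)$.

This describes a floating-base robot on flat ground whose controller does not use the height or vertical speed of the base.

**Theorem 4 (Passive Completeness (Appendix B.6)).** *Let $z\in\mathcal R$, and suppose one of the following.*

*(a) The motion $z$ is an impact path, and there is a lifting direction.*

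*(b) The system has vertical symmetry, and at each configuration along $z$ the rows of the active tangential Jacobians are jointly independent.*

*Then $z$ is a uniform limit of motions of passive layers whose sizes tend to zero. These motions start at $q_0$ with velocities tending to $v_0$.*

Section 5.2.3 shows that some such hypothesis is necessary.

## 5 Hardening Contact

### 5.1 Properties

The layers built for Theorem 2 may soften with depth. The laws in common use do not. Call a law *hardening* if its normal force is non-negative, vanishes at positive gap, and has the form (4) with non-decreasing $f$ and $c$ during the first compression. Its behavior in contact after that is otherwise unrestricted. This class contains Kelvin–Voigt, Hertz and Hunt–Crossley contact, and sums of such elements at arbitrary heights.

Let $Z_i$ be the support of the measure $\alpha_i\,ds$. An impact path has *no reloading* if $w_i\le0$ on $[0,\max Z_i]$ for every $i$ with $Z_i\ne\emptyset$.

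**Theorem 5 (Hardening without Reloading (Appendix C.1)).** *Suppose there is a lifting direction. Then every impact path with no reloading is a uniform limit of motions in $\mathcal C_\varepsilon$, with $\varepsilon\to0$, that are generated by regularized Coulomb friction and the Hunt–Crossley laws*
$$\lambda_{n,i}=c_i(\delta_i)\big(\dot\delta_i+1/a\big)_+,\qquad \delta_i=-\phi_i.\tag{6}$$
*Each $c_i$ is Lipschitz, non-decreasing, and zero for $\delta_i\le0$.*

With reloading, hardening laws can miss even the final velocity.

**Theorem 6 (Incompleteness of Hardening Laws (Appendix C.2)).** *There is a system with three frictionless contacts and independent normals, and a post-impact velocity $v^+$ of the DI from some $v_0$, with the following property. Under any hardening laws, a motion that starts without penetration and with $\|v(0)-v_0\|\le\frac1{10}$ satisfies $\|v(t)-v^+\|>\frac1{10}$ at all times.*

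### 5.2 Examples

#### 5.2.1 Rocking Block

The block of Halm and Posa (2024) has $M=\mathrm{diag}(1,1,5/12)$ and $\mu=1$. Its corners have $J_{n,A}=(0,1,-\frac12)$ and $J_{n,B}=(0,1,\frac12)$, and they share $J_t=(1,0,1)$. It is dropped vertically, and $d=(0,1,0)$ is a lifting direction. Along an impact path,
$$(J_tv)'=\tfrac65(\alpha_B-\alpha_A)-\tfrac{17}5(\alpha_Au_A+\alpha_Bu_B).$$
Hence $|J_tv|$ decreases whenever it is non-zero, so it stays zero. Eliminating the friction force gives
$$w_A'=\frac{20\alpha_A+14\alpha_B}{17},\qquad w_B'=\frac{14\alpha_A+20\alpha_B}{17}.$$
Both normal velocities increase, so there is no reloading. By Theorem 5, hardening laws approximate every prediction for this block. This agrees with the near coverage that Halm and Posa observed using linear laws.

#### 5.2.2 Particle in a Corner

Let $M=\Gamma=I_3$, $F=0$, $q_0=0$ and $\phi_i=a_i\cdot q$, with no friction and
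$$a_1=(1,0,0),\quad a_2=(-1,1,0),\quad a_3=(1,2,1),\quad v_0=(-30,-22,-69).$$
Apply impulses $10$, $1$ and $22$ at contacts 1, 2 and 3, in that order. The normal velocities move linearly through
$$(-30,8,-143)\to(-20,-2,-133)\to(-21,0,-132)\to(1,22,0).$$
Each contact is non-separating while it pushes, so this is an impact path. It ends at the non-colliding velocity $v^+=(1,23,-47)$.

By Theorem 4(a), passive layers approximate this outcome. Appendix C.2 shows that hardening laws do not, because contact 2 cannot close its gap in time.

#### 5.2.3 Block and Flywheel

A block lands on a floor while touching a flywheel at its side. We use the idealized model
$$M=\Gamma=I_3,\quad F=0,\quad \phi_1=q_1,\quad \phi_2=q_2,\quad J_{t,1}v=v_3,\quad J_{t,2}v=v_1,\quad \mu_1=\mu_2=1.$$
Start from $q_0=0$ and $v_0=(0,-1,1)$. The rates $\alpha=(\frac13,\frac23)$ and directions $u=(1,\frac12)$ give an impact path that reaches $(0,0,\frac12)$ at $s=\frac32$. Floor friction holds the block against the wheel and brakes it.

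In a passive layer, $\lambda_{n,1}=0$ unless $v_1<0$, and in that case $\lambda_{t,2}\ge0$. Thus $\frac d{dt}\min(v_1,0)\ge\lambda_{n,1}$, and so
$$|v_3(t)-v_3(0)|\le\int_0^t\lambda_{n,1}\le|v_1(0)|.$$
The wheel is not braked in the limit. Recovery therefore cannot be dropped from Theorem 2, even if the initial state may be perturbed.

## 6 Conclusion

For point contacts with Coulomb friction, the model of Halm and Posa is exactly the set of rigid limits of compliant inelastic contact. A smaller model must exclude some contact laws that satisfy (C1)–(C4). Theorem 6 shows that such an exclusion can have real content, since knowing only that the materials harden already removes outcomes.

Our layers depend on the motion being approximated, and they use widely separated scales. The results therefore say which outcomes are possible, and not which are likely. We have not determined the full limit set of hardening laws, or whether the slip bias in Theorem 2 is ever necessary. Restitution, and bulk deformation that couples different contacts, lie outside our hypotheses.

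## A Compliant Model Proofs

### Proof of Theorem 1

The map (3) is absolutely continuous with slope at least one, so we may change variables from $t$ to $s$. For the motion $z^k$, put
$$\tau^k=\Big(1+\sum_i\lambda_{n,i}\Big)^{-1},\qquad \alpha_i^k=\tau^k\lambda_{n,i},\qquad \xi_i^k=\tau^k\lambda_{t,i}.$$
Suppressing $k$, we have
$$t'=\tau,\quad q'=\tau\Gamma v,\quad Mv'=\tau F+\sum_i\left(J_{n,i}^T\alpha_i+J_{t,i}^T\xi_i\right),\tag{7}$$
with $\tau,\alpha_i\ge0$, $\tau+\sum_i\alpha_i=1$ and $\|\xi_i\|\le\mu_i\alpha_i$.

By (C2), the integrand in (C4) is non-negative, so (C4) holds on every subinterval. Together with (C3), this bounds the contact work on any interval by $2m\varepsilon_k$. Since $T\le S$, Assumption 1 and Grönwall's inequality bound $v^k$, and then $q^k$, uniformly in $k$. By (7), the $z^k$ are uniformly Lipschitz.

Pass to a subsequence along which $z^k\to z$ uniformly and $(\tau^k,\alpha^k,\xi^k)\to(\tau,\alpha,\xi)$ weakly-$*$ in $L^\infty$. The coefficients in (7) converge uniformly, and the constraints on the rates are closed and convex. Hence (7) and these constraints hold in the limit. We now check the contact conditions.

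- By (C1), $\phi_i\ge0$. On a compact interval where $\phi_i(q(s))>0$, we have $\alpha_i^k=0$ for large $k$. So $\alpha_i\phi_i=0$.
- By (C3), $\int_{s_1}^{s_2}\alpha_iw_i\,ds\le0$ for all $s_1<s_2$. So $\alpha_iw_i\le0$ almost everywhere.
- By (C4), the non-negative function $\xi_i\cdot J_{t,i}v+\mu_i\alpha_i\|J_{t,i}v\|$ has integral zero. So $\xi_i=-\mu_i\alpha_iu_i$ for a measurable $u_i\in\mathrm{Unit}(J_{t,i}v)$.

Thus $z\in\mathcal R$. The same argument applies to a sequence of rigid motions, so $\mathcal R$ is compact.

Finally, the law $\lambda_n=c\,\delta_+\dot\delta_+$ with regularized friction makes (1) a locally Lipschitz ODE. Its contacts do no positive work, so its solutions are global. By Section 3.1, the solution from $x_0$ lies in $\mathcal C_\varepsilon$ for large $c$ and small $\nu$. Hence every $\mathcal C_\varepsilon$ is non-empty, and so is $\mathcal R$. ∎

## B Layer Model Proofs and Lemmas

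### B.1 Proof of Lemma 1

Let $(q,v)$ and $(\bar q,\bar v)$ be two motions on $[0,T]$ with the same initial state. Both are bounded, so $p_i$ and $\Lambda_i=G_i(p_i)$ are Lipschitz in time. The forces are then bounded, and $v$ is Lipschitz. We have
$$v(t)=v(0)+\int_0^tM^{-1}F+\sum_i\int_0^tB_i\,d\Lambda_i,$$
where
$$B_i=M^{-1}\Big(J_{n,i}^T-\mu_iJ_{t,i}^T\,\mathrm{Unit}_\nu\big(J_{t,i}v+b_i(p_i)\big)\Big).$$
The vector $B_i$ is locally Lipschitz in $(q,v,p_i)$, and hence Lipschitz in time.

Let $D(t)=\max_{[0,t]}\|v-\bar v\|$, and let $C$ denote constants depending on the two motions. Grönwall's inequality gives $\max_{[0,t]}\|q-\bar q\|\le C\int_0^tD$. The running maximum is 1-Lipschitz in the uniform norm, so the same bound holds for $p_i-\bar p_i$ and $\Lambda_i-\bar\Lambda_i$. Integration by parts gives
$$\int_0^tB_i\,d\Lambda_i-\int_0^t\bar B_i\,d\bar\Lambda_i=\int_0^t(B_i-\bar B_i)\,d\Lambda_i+\bar B_i(t)(\Lambda_i-\bar\Lambda_i)(t)-\int_0^t(\Lambda_i-\bar\Lambda_i)\,d\bar B_i.$$
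Each term on the right has norm at most $C\int_0^tD$, as does the difference of the terms in $F$. So $D(t)\le C\int_0^tD$, and $D=0$.

Now consider a motion in $\mathcal L_\varepsilon$. Since $G_i(p_i)\le S<G_i(\varepsilon)$, we have $\phi_i\ge-p_i>-\varepsilon$. At almost every time with $\lambda_{n,i}>0$, we have $\delta_i=p_i$ and $\dot\delta_i=\dot p_i>0$. At such times $\phi_i\le\rho S$ and $w_i<\rho$. This gives (C1) and (C3), and (C2) is immediate. Finally,
$$\mathrm{Unit}_\nu(y+b)\cdot y\ge\|y\|-\nu-2\|b\|,$$
so the integral in (C4) is at most $3\mu_i\varepsilon S$. ∎

### B.2 Friction Uniqueness Lemma

Fix a rigid motion together with its rates. Call it *determined by its normal rates* if every solution of (2a)–(2b) on an interval $[0,\bar s]$, with the same initial state and the same $\tau,\alpha$, coincides with it.

**Lemma 2.** *Every impact path is determined by its normal rates. So is every rigid motion along which the rows of the active tangential Jacobians are jointly independent.*

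*Proof.* Let $\bar z$ be a second solution, with directions $\bar u_i$. The map $\mathrm{Unit}$ is monotone, being the subdifferential of the norm. For an impact path, $q=\bar q=q_0$, and
$$\tfrac12\big((v-\bar v)^TM(v-\bar v)\big)'=-\sum_i\mu_i\alpha_i(u_i-\bar u_i)\cdot J_{t,i}(v-\bar v)\le0.$$
This proves the first claim.

For the second, note that $\bar t=t$. It suffices to show that solutions agreeing at $s_0$ agree slightly beyond it. Near $s_0$, only contacts active at $q(s_0)$ have $\alpha_i\ne0$. Stack their tangential Jacobians and add constant rows, to obtain a $C^2$ matrix $P(q)$ that is invertible near $q(s_0)$. With $y=P(q)v$ and $H=P^{-T}MP^{-1}$, equation (2a) becomes
$$H(q)y'=g(s,q,y)-\zeta.$$
Here $g$ is locally bounded and Lipschitz in $(q,y)$, uniformly in $s$. The vector $\zeta$ stacks the $\mu_i\alpha_iu_i$, followed by zeros, so $(\zeta-\bar\zeta)\cdot(y-\bar y)\ge0$.

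The derivative $\bar y'$ is bounded, so $(H(q)-H(\bar q))\bar y'=O(\|q-\bar q\|)$. Also $H(q(s))$ is Lipschitz and positive definite. Consequently
$$V=(y-\bar y)^TH(q)(y-\bar y)+\|q-\bar q\|^2$$
satisfies $V'\le CV$, and so $V$ stays zero. ∎

### B.3 Tracking Lemma

Fix $z\in\mathcal R$ and $h\ge0$. Extend $z$ to $[-h,0]$ as a constant, with $\tau=\alpha_i=0$ and any $u_i$ satisfying (2b). Given measurable rates $\tilde\tau,\tilde\alpha_i$, consider the *driven system*
$$\tilde t'=\tilde\tau,\qquad \tilde q'=\tilde\tau\Gamma\tilde v,\qquad M\tilde v'=\tilde\tau F+\sum_i\tilde\alpha_i\left(J_{n,i}^T-\mu_iJ_{t,i}^T\mathrm{Unit}_\nu(y_i)\right),\tag{8}$$
with $\tilde z(-h)=z(0)$ and all coefficients evaluated at $\tilde z$. We use two choices of $y_i$.

- **(A)** $y_i=J_{t,i}(q)v+\nu\hat u_i$. Here $\hat u_i$ is a Lipschitz function of $s$, chosen for each $\nu$ so that $\|\hat u_i\|\le1$ and $\|\hat u_i-u_i\|_{L^1}\le\nu$.
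- **(B)** $y_i=J_{t,i}(\tilde q)\tilde v$. This choice is allowed only if $z$ is determined by its normal rates.

In both cases, (8) is an ODE that is measurable in $s$ and locally Lipschitz in the state.

**Lemma 3.** *For all $R,\theta>0$ there is $\beta>0$ with the following property. Let $s^*\in[-h,S]$ and $\nu\le\beta$. Suppose that $0\le\tilde\tau,\tilde\alpha_i\le R$ on $[-h,s^*]$, and that*
$$\int_{-h}^{s^*}\Big(|\tilde\tau-\tau|+\sum_i|\tilde\alpha_i-\alpha_i|\Big)\le\beta.$$
*Then $\tilde z$ exists on $[-h,s^*]$ and satisfies $\|\tilde z-z\|<\theta$ there.*

*Proof.* Suppose not. Then, for some $\beta_k\to0$, there are solutions $\tilde z^k$ that first reach distance $\theta$ from $z$ at points $s_k\le s_k^*$. They are uniformly Lipschitz up to $s_k$, and we extend them as constants afterwards. Pass to a subsequence with $s_k\to\bar s$, with $\tilde z^k\to\bar z$ uniformly, and with $\mathrm{Unit}_{\nu_k}(y_i^k)\to\bar u_i$ weakly-$*$.

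The rates converge in $L^1$ on each compact subinterval of $[-h,\bar s)$. So $\bar z$ solves (2a) on $[-h,\bar s]$ with $\tau,\alpha,\bar u$, and $\|\bar z(\bar s)-z(\bar s)\|=\theta$.

In case (A), let $\Pi$ be the projection onto the unit ball. Then $\mathrm{Unit}_\nu(y)=\Pi(y/\nu)$, and (2b) gives $\Pi(J_{t,i}v/\nu+u_i)=u_i$. As $\Pi$ is 1-Lipschitz,
$$\|\mathrm{Unit}_\nu(y_i)-u_i\|\le\|\hat u_i-u_i\|.$$
Hence $\bar u=u$, and uniqueness for the ODE (2a) gives $\bar z=z$.

In case (B), $\|\bar u_i\|\le1$, and the directions converge pointwise wherever $J_{t,i}(\bar q)\bar v\ne0$. So $\bar z$ satisfies (2b), and again $\bar z=z$. Either case is a contradiction. ∎

### B.4 Realization Lemma

Recall that $Z_i$ is the support of $\alpha_i\,ds$. It is compact, and $\alpha_i=0$ almost everywhere outside it. By (2c) and continuity, $\phi_i=0$ and $w_i\le0$ on $Z_i$.

**Lemma 4.** *Let $z\in\mathcal R$, $\varepsilon>0$ and $0\le\rho\le\varepsilon/(1+S)$. Suppose that either*

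*(i) $\rho>0$; or*

*(ii) $\rho=0$, $z$ is an impact path, and $w_i<0$ on $Z_i$ for every $i$.*

*Then $z$ is a uniform limit of motions from $x_0$ of layers with size $\varepsilon$ and recovery rate $\rho$. If $z$ is determined by its normal rates, these layers can have $b_i=0$.*

*Proof.* Use choice (B) if $z$ is determined by its normal rates, and (A) otherwise. By Lemma 2, choice (A) occurs only when $\rho>0$.

**Step 1: Partition.** In both cases there is $\gamma>0$ such that $\rho-w_i\ge3\gamma$ on $Z_i$ for all $i$. Choose $h=S/N$ so small that every $w_i$ varies by at most $\gamma$ on intervals of length $2h$. Extend $z$ to $[-h,0]$ as in Appendix B.3. Put $s_j=jh$, and let $I_j=[s_j,s_{j+1}]$ for $j=-1,\dots,N-1$.

Call a pair $(i,j)$ with $j\ge0$ *loaded* if $Z_i\cap I_j\ne\emptyset$, and let $\sigma_{ij}$ be the first point of this intersection. For a loaded pair,
$$\rho-w_i\ge2\gamma\quad\text{on }I_{j-1}\cup I_j.$$
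Define
$$\Delta_{ij}=\rho\big(t(\sigma_{ij})-t(s_{j-1})\big)\ge0.$$
Along $z$, the depth $\delta_i=\rho t-\phi_i(q)$ satisfies $\delta_i\le\rho t$, with equality on $Z_i$. We write $\tilde\delta_i$ and $\tilde w_i$ for the depth and normal velocity along $\tilde z$.

**Step 2: Time scales.** Take any $\theta>0$ so small that $\|\tilde z-z\|\le\theta$ implies all of the following:

- $|\tilde w_i-w_i|\le\gamma$ and $\tilde\delta_i<\varepsilon$, the latter being possible because $\rho S<\varepsilon$;
- $|\tilde\delta_i-\delta_i|\le\Delta_{ij}/3$ for every loaded pair with $\Delta_{ij}>0$;
- under choice (A), $\|J_{t,i}(\tilde q)\tilde v-J_{t,i}(q)v\|\le\rho/2$.

Drive (8) with $\tilde\alpha_i=\alpha_i$ and with $\tilde\tau=\tau+\eta_j$ on $I_j$. We claim that the constants
$$\min(1,\theta)\ge\eta_{N-1}\ge\dots\ge\eta_{-1}>0$$
and $\nu$ can be chosen so that $\|\tilde z-z\|\le\theta$ on $[-h,S]$ and
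$$|\tilde\delta_i-\delta_i|\le\tfrac13\gamma h\eta_j\quad\text{on }[-h,s_j],\qquad j=-1,\dots,N-1.\tag{9}$$

Choose them in the displayed order, using Lemma 3 with $R=2$. First take $\eta_{N-1}$ small enough for the bound $\theta$. Once $\eta_j$ is fixed, with $j\ge0$, the rate error on $[-h,s_j]$ is at most $2S\eta_{j-1}$. So a small enough $\eta_{j-1}$ gives (9) for this $j$, whatever the later choices, provided $\nu$ is small. For $j=-1$, (9) is trivial. Finally choose $\nu\le\varepsilon$ below the finitely many thresholds obtained, with $\nu\le\rho/2$ under choice (A).

**Step 3: Every push occurs at a record depth.** Let $(i,j)$ be loaded. On $I_{j-1}\cup I_j$,
$$\tilde\delta_i'=\tilde\tau(\rho-\tilde w_i)\ge\gamma\tilde\tau\ge\gamma\eta_{j-1}.\tag{10}$$
We claim that
$$\tilde\delta_i(\sigma_{ij})>\max_{-h\le r\le s_{j-1}}\tilde\delta_i(r)_+.\tag{11}$$

Write $\ell=\rho t(s_{j-1})\ge0$, so that $\delta_i\le\ell$ on $[-h,s_{j-1}]$. If $\Delta_{ij}>0$, then the right side of (11) is at most $\ell+\Delta_{ij}/3$, while the left side is at least $\ell+2\Delta_{ij}/3$.

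If $\Delta_{ij}=0$, then $t$ is constant on $[s_{j-1},\sigma_{ij}]$, in both cases (i) and (ii). So $q$ is constant there, and $\delta_i(s_{j-1})=\delta_i(\sigma_{ij})=\ell$. By (9), the right side of (11) is at most $\ell+\frac13\gamma h\eta_{j-1}$. By (9) and (10), the left side is at least
$$\ell-\tfrac13\gamma h\eta_{j-1}+\gamma h\eta_{j-1}.$$
This proves (11).

By (10) and (11), at every $s\in Z_i$ the depth $\tilde\delta_i(s)$ is positive and exceeds all its earlier values. Hence the running maximum $\tilde p_i$ equals $\tilde\delta_i$ on $Z_i$. Moreover, for some $\kappa>0$,
$$\tilde p_i(s)-\tilde p_i(r)\ge\kappa(s-r)\qquad\text{for all }r\le s\text{ in }Z_i.\tag{12}$$
For $s-r\le h$, this follows from (10). The pairs with $s-r\ge h$ form a compact set on which the left side is continuous and positive.

**Step 4: The layer.** Let $\Lambda_i(s)=\int_{-h}^s\alpha_i$. Suppose that $[r,s]$ meets $Z_i$, first at $r_1$ and last at $r_2$. Then $\alpha_i\le1$ and (12) give
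$$0\le\Lambda_i(s)-\Lambda_i(r)\le r_2-r_1\le\kappa^{-1}\big(\tilde p_i(s)-\tilde p_i(r)\big).$$
If $[r,s]$ misses $Z_i$, then $\Lambda_i(s)=\Lambda_i(r)$. Therefore
$$G_i(\tilde p_i(s))=\Lambda_i(s)$$
defines a non-decreasing Lipschitz function on $[0,\tilde p_i(S)]$ with $G_i(0)=0$. Since $\tilde p_i(S)<\varepsilon$, a steep linear extension gives $G_i(\varepsilon)>S$.

Under choice (B), or if $Z_i$ is empty, put $b_i=0$. Otherwise put
$$b_i(\tilde p_i(s))=y_i(s)-J_{t,i}(\tilde q(s))\tilde v(s),\qquad s\in Z_i.$$
By (12), this is a Lipschitz function on $\tilde p_i(Z_i)$. Its norm is at most $\nu+\rho/2\le\rho$. Extend it linearly across the gaps of that set and as a constant at either end, which preserves both properties.

The map $s\mapsto\tilde t(s)$ is bi-Lipschitz, so we may regard $(\tilde q,\tilde v)$ as a function of time. By (8), it solves (1) with
$$\lambda_{n,i}=\frac{\alpha_i}{\tilde\tau}=\frac d{dt}G_i(\tilde p_i),\qquad \lambda_{t,i}=-\mu_i\lambda_{n,i}\mathrm{Unit}_\nu(y_i).$$
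On $Z_i$ we have $y_i=J_{t,i}(\tilde q)\tilde v+b_i(\tilde p_i)$, and off $Z_i$ both forces vanish. So (5) holds, and $(\tilde q,\tilde v)$ is the motion of this layer from $x_0$.

At the point $s$, its parameter (3) exceeds $s_+$ by an amount between $0$ and $2S\eta_{N-1}$. After reparametrizing and truncating at $S$, its distance from $z$ is at most $\theta(1+2S\,\mathrm{Lip}(z))$. Since $\theta$ can be arbitrarily small, the lemma follows. ∎

### B.5 Proofs of Theorems 2 and 3 and Corollary 1

Theorem 2 is Lemma 4(i). Together with Lemma 1, it gives
$$\mathcal R\subseteq\mathrm{cl}\,\mathcal L_\varepsilon\subseteq\mathrm{cl}\,\mathcal C_{c\varepsilon}\qquad\text{for every }\varepsilon>0.$$
Theorem 1 gives $\sup_{z\in\mathcal C_\varepsilon}\mathrm{dist}(z,\mathcal R)\to0$. As $\mathcal R$ is closed, Theorem 3 follows.

By these inclusions and continuity, both suprema in Corollary 1 are at least $\max_{\mathcal R}\Psi$. Suppose that either exceeded it by a fixed amount along a sequence $\varepsilon_k\to0$. Theorem 1 would then give a rigid motion with cost above the maximum, which is impossible. ∎

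### B.6 Proof of Theorem 4

(a) For $a>0$, the curve $(q_0,v(s)-ad,0)$ is an impact path from $(q_0,v_0-ad)$ with the same rates, because the slip velocities of the active contacts are unchanged. It has $w_i<0$ on $Z_i$. Apply Lemma 4(ii) to it, and let $a$ and $\varepsilon$ tend to zero.

(b) By Lemmas 2 and 4(i), $z$ is a limit of motions $(\tilde q,\tilde v)$ of layers with $b_i=0$ and with sizes tending to zero. Put
$$\hat q(t)=\tilde q(t)-\rho te,\qquad \hat v(t)=\tilde v(t)-\rho d.$$
By vertical symmetry, $(\hat q,\hat v)$ solves (1) with the same forces and the same slip velocities. Also $-\phi_i(\hat q)=\rho t-\phi_i(\tilde q)$. So $(\hat q,\hat v)$ is the motion from $(q_0,v_0-\rho d)$ of the passive layer with the same $G_i$ and $\nu$. It has the same parameter (3), and it differs from $(\tilde q,\tilde v)$ by $O(\rho)$. ∎

## C Hardening Contact Proofs

### C.1 Proof of Theorem 5

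With the law (6), the dynamics form a locally Lipschitz ODE that depends continuously on $1/a$. It therefore suffices to treat $1/a=0$.

Give each contact with $Z_i=\emptyset$ the coefficient $c_i=0$ for now. For the others, let $m_i=\max Z_i$. After the shift used in Theorem 4(a), we may assume that $w_i\le-2\gamma$ on $[0,m_i]$, for some $\gamma>0$.

Take $\theta$ so small that $\|\tilde z-z\|\le\theta$ implies $|\tilde w_i-w_i|\le\gamma$. Put $R=1+\max_{i,s}|w_i(s)|/\gamma$. Let $\beta\le\theta$ be given by Lemma 3 for $h=0$ and choice (B), and let $\nu\le\beta$.

Approximate the $\alpha_i$ on $[0,m_i]$, with total $L^1$ error at most $\beta/2$, by functions $\hat\alpha_i$ with values in $[0,1]$. We take each to be the product of a strictly positive Lipschitz function and a ramp $\min(1,s/s_0)$. Then $\hat\alpha_i(0)=0$, and $\hat\alpha_ie^{k_0s}$ is non-decreasing for some $k_0$.

Drive (8) with $\tilde\tau=e^{-ks}$, where $k$ is large, and with $\tilde\alpha_i=\hat\alpha_i$ on $[0,m_i]$. Work up to the first point at which $\|\tilde z-z\|=\theta$, if there is one. On $[0,m_i]$, the depth $\tilde\delta_i=-\phi_i(\tilde q)$ starts at zero and is increasing and bi-Lipschitz. So, when $m_i$ is reached, we can define a Lipschitz function by
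$$c_i(\tilde\delta_i(s))=\frac{\hat\alpha_i(s)e^{ks}}{|\tilde w_i(s)|},\qquad 0\le s\le m_i.\tag{13}$$
Extend it by zero to the left and as a constant to the right. For $s>m_i$, let contact $i$ obey this damper, so that
$$\tilde\alpha_i=\tilde\tau\,c_i(\tilde\delta_i)(-\tilde w_i)_+\le Re^{-k(s-m_i)}.$$
The inequality uses $c_i\le e^{km_i}/\gamma$ and $|\tilde w_i|\le R\gamma$. Proceeding through the $m_i$ in increasing order, we solve a locally Lipschitz ODE at each stage.

All rates are at most $R$, and their total $L^1$ error is at most $\beta/2+(1+mR)/k$. For large $k$, Lemma 3 shows that distance $\theta$ is never reached. So $\tilde z$ is defined on $[0,S]$, and by (13) it obeys the damper laws throughout.

On $[0,m_i]$ we have $|\tilde w_i|\ge\gamma$, and the Lipschitz constant of $\tilde w_i$ is bounded independently of $k$. For large $k$, the function $e^{(k-k_0)s}/|\tilde w_i|$ is therefore increasing. By (13), $c_i$ is non-decreasing.

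The parameter (3) of this motion differs from $s$ by at most $\beta$. Truncating or continuing the motion until that parameter equals $S$ gives a curve within $O(\theta)$ of $z$. Its depths are $O(\theta)$, its contacts do no positive work, and $\nu\le\theta$, so it satisfies (C1)–(C4) with $\varepsilon=O(\theta)$. We may also raise each $c_i$ steeply beyond the greatest non-negative depth reached, which makes the law stiff for all motions without changing this one. Letting $\theta$ and then the shift tend to zero completes the proof. ∎

### C.2 Proof of Theorem 6

Use the system of Section 5.2.2. Let $\Lambda_i(t)=\int_0^t\lambda_{n,i}$, so that $v(t)-v(0)=\sum_i\Lambda_i(t)a_i$. Then
$$w_1=w_1(0)+\Lambda_1-\Lambda_2+\Lambda_3,\qquad w_2=w_2(0)-\Lambda_1+2\Lambda_2+\Lambda_3.\tag{14}$$
The hypothesis on $v(0)$ gives $w_1(0)\in[-30.1,-29.9]$ and $w_2(0)\ge7.8$.

Suppose that $\|v(T)-v^+\|\le\frac1{10}$ for some $T$. We have
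$$\Lambda_1=(1,1,-3)\cdot(v-v(0)),\qquad \Lambda_2=(0,1,-2)\cdot(v-v(0)).$$
Hence $|\Lambda_1(T)-10|\le\sqrt{11}/5$ and $|\Lambda_2(T)-1|\le\sqrt5/5$. In particular, $\Lambda_1(T)<11$ and $\Lambda_2(T)>0$.

Contact 2 starts without penetration and is separating. Since it later pushes, there is a first $t^*\in(0,T]$ with $\phi_2(t^*)=0$. On $[0,t^*]$ we have $\Lambda_2=0$, and also $w_2(t^*)\le0$. By (14), $\Lambda_3(t^*)\le11-7.8=3.2$, and so
$$15.7\le-w_1\le30.1\quad\text{on }[0,t^*].$$

On this interval, contact 1 is either not yet touching or in its first compression, and its approach speed varies by less than a factor of two. As $f$ and $c$ are non-negative and non-decreasing,
$$\lambda_{n,1}(r)\le2\lambda_{n,1}(t)\qquad\text{for almost all }r<t\le t^*.$$
Comparing the mean force on $[0,t]$ with the mean force on $[t,t^*]$ gives
$$\frac{\Lambda_1(t)}t\le2\,\frac{\Lambda_1(t^*)-\Lambda_1(t)}{t^*-t},\qquad\text{so}\qquad \Lambda_1(t)\le\frac{2t}{t^*+t}\,\Lambda_1(t^*).$$
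Integrating, we get $\int_0^{t^*}\Lambda_1\le11(2-2\ln2)\,t^*<7t^*$. By (14),
$$\phi_2(t^*)\ge\int_0^{t^*}w_2\,dt\ge7.8\,t^*-7t^*>0.$$
This contradicts $\phi_2(t^*)=0$. ∎
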